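# A SHORT PROOF THAT LSQR GENERATES A TRUST REGION PATH

Claude

*Autonomous unpublished manuscript*

Lukšan proved that, in exact arithmetic and until termination, the LSQR iterates started from zero strictly increase in norm and strictly decrease the least squares model. We give a short proof of this theorem for a real matrix of arbitrary rank. It consists in subtracting and adding two scalar equalities obtained from the normal equations. Neither inverses of tridiagonal matrices nor the theory of conjugate gradients are needed. The remaining properties of a trust region path are proved as well.

## 1. INTRODUCTION

Each iteration of a trust region method for nonlinear least squares works with a Jacobian matrix $A\in R^{m\times n}$, a negative residual $b\in R^m$ and the model

$$Q(d)=\tfrac12\|Ad-b\|^2-\tfrac12\|b\|^2=\tfrac12 d^{\mathrm T}Bd-c^{\mathrm T}d,\qquad B=A^{\mathrm T}A,\quad c=A^{\mathrm T}b. \tag{1.1}$$

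Thus $-c$ is the gradient of the objective function. We assume $c\ne0$, since otherwise $d=0$ minimizes $Q$ and no iterates are generated. Vector norms are Euclidean, $\|B\|$ is the spectral norm, and arithmetic is exact.

Given a radius $\Delta>0$ and a precision $0<\omega<1$, the inexact method of Lukšan [9] requires a step $d$ such that

(a) $\|d\|\le\Delta$,

(b) $\|Bd-c\|\le\omega\|c\|$ if $\|d\|<\Delta$,

(c) $Q(d)\le-\frac12\|c\|\min(\|d\|,\|c\|/\|B\|)$.

Such a step can be found on the polygonal path through points $d_0=0,d_1,\dots,d_k$ which have the following properties.

(A) $\|Bd_k-c\|\le\omega\|c\|$.

(B) $Q(d_{i+1})<Q(d_i)$ for $0\le i<k$.

(C) $\|d_{i+1}\|>\|d_i\|$ for $0\le i<k$.

(D) $Q(\lambda d_1)\le-\frac12\|c\|\,\|\lambda d_1\|$ for $0\le\lambda\le1$, and $Q(d_i)\le-\frac12\|c\|^2/\|B\|$ for $1\le i\le k$.

The main result of [9] is that the iterates of the LSQR algorithm of Paige and Saunders [10] have these properties. Its core is [9, Theorem 2.2], which states (B) and (C). The proof there expresses $Q(d_i)$ and $\|d_i\|^2$ through the inverse of a tridiagonal matrix and the square of this inverse. It then derives a bordering formula and follows the signs of corner entries by induction.

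The shortest earlier route known to us goes through the conjugate gradient method. One establishes the orthogonality and conjugacy relations of Hestenes and Stiefel [7] and identifies the LSQR iterates with the conjugate gradient iterates for $Bd=c$. One then uses the recurrences to show that the search directions make acute angles with the iterates, as in Steihaug [11]. The last step is brief, but it depends on the preceding ones. In statistics, (C) is known as the shrinkage property of partial least squares (de Jong [2], Goutis [5]). Related monotonicity results are due to Frommer [3], who uses the sign pattern of the Lanczos matrix, and to Cartis, Gould and Lange [1], who treat regularized quadratic functions.

Our proof needs no recurrence for the iterates and no formula for their coordinates. It follows one number, the coefficient $t_i$ of $c$ in the expansion of $d_i$ in the vectors $c,Bc,B^2c,\dots$. For $s=d_{i+1}-d_i$, the normal equations give

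$$\|s\|^2=(t_{i+1}-t_i)\|As\|^2,\qquad \|d_{i+1}\|^2-\|d_i\|^2=(t_{i+1}+t_i)\|As\|^2. \tag{1.2}$$

By the first equality the numbers $t_i$ increase from $t_0=0$. By the second one the norms then increase too.

The number $t_i$ is familiar in regularization theory as minus the derivative at zero of the residual polynomial, and its monotonicity is known (see Hanke [6, Chapter 2], and also Hucker and Reiß [8, Lemma 4.5]). Splitting off a constant term and removing the rest by orthogonality is also a standard device, used in [6] and underlying the reproducing property of kernel polynomials. What we offer is the direct derivation of (B) and (C) from the pair (1.2), which we have not seen elsewhere. None of the cited results is used in the proofs below.

## 2. BIDIAGONALIZATION AND MONOTONICITY OF THE ITERATES

The Golub–Kahan process [4] starts from $v_0=0$ and $\beta_1u_1=b$, and computes

$$\alpha_iv_i=A^{\mathrm T}u_i-\beta_iv_{i-1}, \tag{2.1a}$$

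$$\beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i \tag{2.1b}$$

for $i=1,2,\dots$. The positive coefficients $\alpha_i,\beta_i$ normalize $v_i,u_i$ to unit length. At the first zero right hand side, the corresponding coefficient and vector are set to zero and the process ends. Let $k$ be the number of unit vectors $v_i$ produced. Since $c\neq0$, we have $k\ge1$ and $c=\alpha_1\beta_1v_1$. The LSQR iterates are $d_0=0$ and

$$d_i=\operatorname*{arg\,min}_{d\in\operatorname{span}\{v_1,\dots,v_i\}}\|Ad-b\|,\qquad 1\le i\le k. \tag{2.2}$$

The minimizer is unique, because all $v_i$ lie in the range of $A^{\mathrm T}$, on which $A$ is injective.

Put $K_0=\{0\}$ and $K_i=\operatorname{span}\{c,Bc,\dots,B^{i-1}c\}$. The following classical lemma only identifies the subspaces in (2.2). We prove it to keep the paper self-contained.

**Lemma 2.1.** We have $k\le n$ and $BK_k\subset K_k$. For $1\le i\le k$, the vectors $v_1,\dots,v_i$ form a basis of $K_i$.

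Proof. Suppose that $i<k$ and that $u_1,\dots,u_i$ and $v_1,\dots,v_i$ are orthonormal systems, as is true for $i=1$. For $1\le j\le i$,

$$u_j^{\mathrm T}Av_i=(\alpha_jv_j+\beta_jv_{j-1})^{\mathrm T}v_i=\alpha_i\delta_{ij},$$

so $u_j^{\mathrm T}u_{i+1}=0$ by (2.1b). Consequently

$$v_j^{\mathrm T}A^{\mathrm T}u_{i+1}=(\alpha_ju_j+\beta_{j+1}u_{j+1})^{\mathrm T}u_{i+1}=\beta_{i+1}\delta_{ij},$$

so $v_j^{\mathrm T}v_{i+1}=0$ by (2.1a). Hence $v_1,\dots,v_k$ are orthonormal and $k\le n$. Elimination of the vectors $u_i$ from (2.1) gives

$$Bv_i=\alpha_i\beta_iv_{i-1}+(\alpha_i^2+\beta_{i+1}^2)v_i+\alpha_{i+1}\beta_{i+1}v_{i+1},$$

where the last term is nonzero for $i<k$ and absent for $i=k$. By induction, $v_1,\dots,v_i\in K_i$, and these vectors form a basis because $\dim K_i\le i$. The same formula then shows that $BK_k\subset K_k$. □

From now on the process (2.1) plays no role. The normal equations for (2.2) are

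$$w^{\mathrm T}Bd_i=w^{\mathrm T}c\qquad\text{for all }w\in K_i, \tag{2.3}$$

and the choice $w=d_i$ gives

$$Q(d_i)=-\tfrac12c^{\mathrm T}d_i. \tag{2.4}$$

Both relations hold also for $i=0$. We can now prove the main theorem, [9, Theorem 2.2].

**Theorem 2.1.** Let $A^{\mathrm T}b\ne0$, let $d_0=0$, and let $d_1,\dots,d_k$ be defined by (2.1) and (2.2). Then, for $0\le i<k$,

$$Q(d_{i+1})<Q(d_i)\qquad\text{and}\qquad\|d_{i+1}\|>\|d_i\|.$$

Proof. Put $t_0=0$ and $w_0=0$. For $1\le j\le k$, use $d_j\in K_j$ to write

$$d_j=t_jc+Bw_j,\qquad t_j\in R,\quad w_j\in K_{j-1}.$$

Let $0\le i<k$ and $s=d_{i+1}-d_i$. The vector $c-Bd_i\in K_{i+1}$ is nonzero, since $c,Bc,\dots,B^ic$ are linearly independent. The vector $c-Bd_{i+1}$ is orthogonal to $K_{i+1}$. Therefore $s\ne0$.

Subtracting (2.3) for $i$ and $i+1$, we get $s^{\mathrm T}Bw=0$ for all $w\in K_i$. Taking $w=d_i$, and using (2.3) once more, we find

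$$\sigma:=s^{\mathrm T}c=s^{\mathrm T}Bd_{i+1}=s^{\mathrm T}Bs\ge0.$$

Taking $w=w_i$ and $w=w_{i+1}$, we find

$$s^{\mathrm T}d_i=t_i\sigma,\qquad s^{\mathrm T}d_{i+1}=t_{i+1}\sigma. \tag{2.5}$$

The difference of these two equalities is

$$(t_{i+1}-t_i)\sigma=\|s\|^2>0.$$

Thus $\sigma>0$ and $t_{i+1}>t_i$. Since $i$ was arbitrary, $0=t_0<t_1<\dots<t_k$. The sum of the same equalities is

$$\|d_{i+1}\|^2-\|d_i\|^2=(t_{i+1}+t_i)\sigma>0.$$

Finally, $Q(d_i)-Q(d_{i+1})=\sigma/2>0$ by (2.4). □

This proves (B) and (C). The next theorem supplies (A) and (D), which are [9, Theorems 2.1 and 2.3].

**Theorem 2.2.** Under the assumptions of Theorem 2.1, $Bd_k=c$, and $d_k$ is the only iterate which minimizes $\|Ad-b\|$ over $R^n$. Moreover, both inequalities in (D) hold.

Proof. The vector $c-Bd_k$ lies in $K_k$ by Lemma 2.1 and is orthogonal to $K_k$ by (2.3), so it vanishes. Hence $d_k$ minimizes the convex function $Q$ over $R^n$. By Theorem 2.1, no earlier iterate does so.

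We have $d_1=t_1c$ with $t_1>0$. Equation (2.3) with $w=c$ gives $\|c\|^2=t_1c^{\mathrm T}Bc\le t_1\|B\|\,\|c\|^2$, so $t_1\ge1/\|B\|$. By Theorem 2.1 and (2.4), for $1\le i\le k$,

$$Q(d_i)\le Q(d_1)=-\tfrac12\|c\|\,\|d_1\|=-\tfrac12t_1\|c\|^2\le-\tfrac12\|c\|^2/\|B\|.$$

For $0\le\lambda\le1$, convexity and $Q(0)=0$ give $Q(\lambda d_1)\le\lambda Q(d_1)=-\frac12\|c\|\,\|\lambda d_1\|$. □

In particular, our $k$ is the terminal index used in [9]. Both kinds of termination, $\beta_{k+1}=0$ and $\alpha_{k+1}=0$, are covered.

## 3. INEXACT TRUST REGION STEP

It remains to pass from the iterates to a step satisfying (a), (b) and (c).

**Theorem 3.1.** Under the assumptions of Theorem 2.1, the norm strictly increases and $Q$ strictly decreases along the polygonal path through $d_0,\dots,d_k$. Given $\Delta>0$ and $0<\omega<1$, let $\ell$ be the first index with $\|Bd_\ell-c\|\le\omega\|c\|$. Put $d=d_\ell$ if $\|d_\ell\|\le\Delta$, and otherwise let $d$ be the unique point of the path with $\|d\|=\Delta$. Then $d$ satisfies (a), (b) and (c).

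Proof. We keep the notation from the proof of Theorem 2.1. From (2.5), $s^{\mathrm T}Bd_i=0$ and $s^{\mathrm T}Bs=s^{\mathrm T}c=\sigma$, we obtain

$$\|d_i+\lambda s\|^2=\|d_i\|^2+2\lambda t_i\sigma+\lambda^2\|s\|^2,\qquad Q(d_i+\lambda s)=Q(d_i)-\sigma\left(\lambda-\tfrac12\lambda^2\right).$$

Since $t_i\ge0$, $\sigma>0$ and $s\ne0$, the first function strictly increases and the second strictly decreases on $0\le\lambda\le1$.

The index $\ell$ exists by Theorem 2.2, and $\ell\ge1$ because $\omega<1$. Thus $d$ is well defined, and (a) and (b) hold by construction. If $d$ lies on the first segment, (c) follows from the first inequality in (D). Otherwise $Q(d)\le Q(d_1)$, and (c) follows from the second one. □

This is the step used in [9, Algorithm 3.1]. The convergence of the outer iteration is deduced in [9] from general trust region theory, and we do not repeat that part.
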